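# A short proof of the correspondence between rule sets and Sugeno utility functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotonic classifier on ordinal scales may be specified by if-then rules, or by a Sugeno integral of rescaled attribute values. Brabant, Couceiro, Dubois, Prade and Rico defined a translation in each direction. They proved that translating a functional into rules and back recovers it, and deduced a test for the representability of a rule set. We give a short self-contained proof of this theorem. Each rule is read as a list of lower bounds on the parameters of the functional, and the backward translation is the least solution of these bounds. The round trip then reduces to a single cycle of inequalities. The same observation yields the companion results on maxima of several functionals.

*Keywords:* Monotonic classification, selection rules, Sugeno integral, capacity, least solution

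## 1. Introduction

In monotonic classification, objects are rated on several ordered scales and assigned to ordered classes, in such a way that better ratings never lead to a worse class. When the scales are qualitative, two kinds of models are natural. A *selection rule* guarantees a certain class to every object whose ratings reach given thresholds. A *Sugeno Utility Functional* (SUF) maps all ratings to a common scale and merges them by a Sugeno integral [8].

Greco *et al.* [7] related these models and showed that Sugeno integrals correspond to rules with a single threshold. Couceiro and Waldhauser [3, 4] axiomatized SUFs and described their factorizations. Maxima of several SUFs were proposed in [2]. Brabant *et al.* [1] then studied a map $\mathbb{S}\text{-}\mathbb{SET}$ from SUFs to rule-sets and a map $\mathbb{SUF}$ in the opposite direction. Let $f_R$ be the classifier given by a rule-set $R$, and let $R^*$ be the non-redundant part of $R$. Their main representation theorem [1, Proposition 3 and Corollary 4] states that

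$$S=f_{\mathbb{S}\text{-}\mathbb{SET}(S)}=\mathbb{SUF}(\mathbb{S}\text{-}\mathbb{SET}(S))\quad\text{for every SUF } S,$$

and that $f_R$ is a SUF if and only if $\mathbb{SUF}(R^*)=f_R$.

The proof in [1] checks four inequalities point by point. The hardest of them requires a case analysis on the focal sets of the reconstructed capacity. In this paper we compare the *parameters* of the two SUFs instead. The map $\mathbb{SUF}$ selects the least parameters that meet certain lower bounds, and the parameters of $S$ meet these bounds. For $R=\mathbb{S}\text{-}\mathbb{SET}(S)$, this gives the last two steps of the cycle

$$S\le f_R\le \mathbb{SUF}(R)\le S,$$

and the first step only asks for one rule that applies at a given point. No external result is used. The first section of the Appendix compares this proof with earlier arguments and records what it borrows from them.

The paper is organized in the following way. Section 2 defines the two models. Section 3 presents the translations and proves the theorem (Proposition 2 and Corollary 3). Section 4 applies the same argument to the results of [1] on sets of SUFs. Table 1 collects the notation.

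| | Symbol | Meaning |
|---|---|---|
| Section 2 | $\boldsymbol\alpha\to\delta$, $A(\boldsymbol\alpha)$ | a selection rule and its active attributes |
| | $f_R$, $R^*$ | classifier and non-redundant part of $R$ |
| | $p=(\mu,\varphi)$, $S_p$ | a parameter pair and its SUF |
| Section 3 | $T_p$ | threshold rules of $p$ |
| | $p_R$ | parameter pair built from $R$ |

Table 1: Notation, by section of first use.

## 2. Two models for monotonic classification

Let $X_1,\dots,X_n$ and $L$ be finite chains, each with a least element $0$ and a greatest element $1\neq 0$. The set $\mathbf X=X_1\times\dots\times X_n$ is ordered componentwise, with bounds $\mathbf 0$ and $\mathbf 1$. Functions are ordered pointwise. We write $[n]=\{1,\dots,n\}$. An empty join is $0$ and an empty meet is $1$.

### 2.1. Selection rules

A *rule* $\boldsymbol\alpha\to\delta$, with $\boldsymbol\alpha\in\mathbf X$ and $\delta\in L$, says that every $\mathbf x\ge\boldsymbol\alpha$ has class at least $\delta$. Its set of *active attributes* is $A(\boldsymbol\alpha)=\{i\mid\alpha_i>0\}$. A rule-set $R$ defines the classifier

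$$f_R(\mathbf x)=\bigvee\{\delta\mid(\boldsymbol\alpha\to\delta)\in R,\ \boldsymbol\alpha\le\mathbf x\}.$$

Write $(\boldsymbol\alpha\to\delta)\Rightarrow(\boldsymbol\alpha'\to\delta')$ when $\boldsymbol\alpha\le\boldsymbol\alpha'$ and $\delta\ge\delta'$. This implication is a partial order on rules. The set $R^*$ consists of the rules of $R$ implied by no other rule of $R$. By finiteness, each rule of $R$ is implied by a rule of $R^*$, so $f_{R^*}=f_R$.

### 2.2. Sugeno Utility Functionals

A *parameter pair* $p=(\mu,\varphi)$ consists of

- a *capacity*, that is, a nondecreasing map $\mu:2^{[n]}\to L$ with $\mu(\emptyset)=0$ and $\mu([n])=1$;
- nondecreasing maps $\varphi_i:X_i\to L$ with $\varphi_i(0)=0$ and $\varphi_i(1)=1$, for $i\in[n]$.

The SUF defined by $p$ is

$$S_p(\mathbf x)=\bigvee_{I\subseteq[n]}\Big(\mu(I)\wedge\bigwedge_{i\in I}\varphi_i(x_i)\Big).$$

We call the expression in parentheses the *$I$-term*. Pairs are ordered pointwise in $\mu$ and in each $\varphi_i$, so $p\le q$ implies $S_p\le S_q$. A nonempty set $F\subseteq[n]$ is *focal* if $\mu(I)<\mu(F)$ for all $I\subsetneq F$. A rule-set $R$ is *SUF-representable* if $f_R$ is a SUF.

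## 3. Translating between SUFs and rule-sets

Both translations below are those of [1].

### 3.1. From a SUF to a rule-set

Given $p=(\mu,\varphi)$, let $\theta_i(\delta)$ be the least $a\in X_i$ with $\varphi_i(a)\ge\delta$. Let $r_{F,\delta}$ be the rule with conclusion $\delta$ whose $i$-th threshold is $\theta_i(\delta)$ for $i\in F$ and $0$ otherwise. Then

$$T_p=\{r_{F,\delta}\mid F\text{ focal},\ \delta\le\mu(F)\},\qquad \mathbb{S}\text{-}\mathbb{SET}(S_p)=T_p^*.$$

What follows holds whichever pair $p$ is chosen to represent the SUF.

### 3.2. From a rule-set to a SUF

Given $R$, the pair $p_R=(\mu_R,\varphi_R)$ takes the prescribed values at $\emptyset$, $[n]$, $0$ and $1$. Elsewhere it is given by

$$\begin{aligned}
\mu_R(I)&=\bigvee\{\delta\mid(\boldsymbol\alpha\to\delta)\in R,\ A(\boldsymbol\alpha)\subseteq I\},\\
\varphi_{R,i}(a)&=\bigvee\{\delta\mid(\boldsymbol\alpha\to\delta)\in R,\ 0<\alpha_i\le a\}.
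\end{aligned}\tag{1}$$

One sets $\mathbb{SUF}(R)=S_{p_R}$.

We say that a pair $p=(\mu,\varphi)$ *certifies* the rule $\boldsymbol\alpha\to\delta$ if

$$\mu(A(\boldsymbol\alpha))\ge\delta\qquad\text{and}\qquad\varphi_i(\alpha_i)\ge\delta\ \text{ for all } i\in A(\boldsymbol\alpha).\tag{2}$$

It certifies $R$ if it certifies every rule of $R$. This forces $f_R(\mathbf 0)=0$, because $\mu(\emptyset)=0$. Rules with conclusion $0$ are certified by every pair.

**Proposition 1.** *If $f_R(\mathbf 0)=0$, then $p_R$ is the least pair certifying $R$. Moreover, whenever a pair $p$ certifies $R$,*

$$f_R\le\mathbb{SUF}(R)\le S_p.$$

*Proof.* Conditions (2) are lower bounds on values of nondecreasing maps. Formulas (1) assign to each argument the largest bound placed at or below it, so they give the least nondecreasing solution. The prescribed values cause no conflict: the value $1$ meets every bound, no bound is placed on $\varphi_i(0)$, and no positive bound is placed on $\mu(\emptyset)$ since $f_R(\mathbf 0)=0$.

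Now let $p$ certify $R$. Then $p_R\le p$, so $\mathbb{SUF}(R)\le S_p$. If $(\boldsymbol\alpha\to\delta)\in R$ and $\boldsymbol\alpha\le\mathbf x$, then (2) for $p_R$ shows that the $A(\boldsymbol\alpha)$-term of $S_{p_R}(\mathbf x)$ is at least $\delta$. Hence $f_R\le\mathbb{SUF}(R)$. □

### 3.3. The representation theorem

**Proposition 2** ([1, Proposition 3]). *Every SUF $S$ satisfies*

$$S=f_{\mathbb{S}\text{-}\mathbb{SET}(S)}=\mathbb{SUF}(\mathbb{S}\text{-}\mathbb{SET}(S)).$$

*Proof.* Let $S=S_p$ and $R=T_p^*$. The pair $p$ certifies $T_p$. Indeed, for $\delta>0$ we have $\theta_i(\delta)>0$, so the active set of $r_{F,\delta}$ is $F$, and (2) holds by the definitions of $T_p$ and $\theta_i$.

Suppose that $S(\mathbf x)=\delta>0$, and take an inclusion-minimal set $F$ whose term equals $\delta$. For $i\in F$ we have $\varphi_i(x_i)\ge\delta$, that is, $x_i\ge\theta_i(\delta)$. By minimality, $\mu(I)<\delta\le\mu(F)$ for all $I\subsetneq F$. So $r_{F,\delta}$ belongs to $T_p$ and applies to $\mathbf x$. Thus $S\le f_{T_p}=f_R$, and Proposition 1 closes the cycle:

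$$S\le f_R\le\mathbb{SUF}(R)\le S.\qquad\square$$

**Corollary 3** ([1, Corollary 4]). *A rule-set $R$ is SUF-representable exactly when $\mathbb{SUF}(R^*)=f_R$.*

*Proof.* If the equality holds, then $f_R$ is a SUF. Conversely, let $f_R=S_p$, so that $f_R=f_{T_p}$. Take $r=(\boldsymbol\alpha\to\delta)\in R^*$ with $\delta>0$. Since $f_{T_p}(\boldsymbol\alpha)=f_R(\boldsymbol\alpha)\ge\delta$, some $s\in T_p$ implies $r$. In the same way, some $r'\in R$ implies $s$. From $r'\Rightarrow s\Rightarrow r$ and $r\in R^*$ we get $r'=r$, and hence $r=s\in T_p$. So $p$ certifies $R^*$, and Proposition 1 gives

$$f_R=f_{R^*}\le\mathbb{SUF}(R^*)\le S_p=f_R.\qquad\square$$

This completes the proof of the theorem. The following variant of [1, Example 3] shows why $R^*$ cannot be replaced by $R$.

**Example 1.** Let $L=\{0,1\}$, $X_1=X_2=\{0<a<b<1\}$ and

$$R=\{(b,0)\to1,\ (0,b)\to1,\ (b,a)\to1\}.$$

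Then $f_R=S_p$, where $\mu(\{1\})=\mu(\{2\})=1$ and $\varphi_i(x_i)=1$ exactly when $x_i\ge b$. The third rule is redundant and is not certified by $p$. Keeping it forces $\varphi_{R,2}(a)=1$, so $\mathbb{SUF}(R)(0,a)=1$ whereas $f_R(0,a)=0$. □

**Remark 1.** The versions for rejection rules ("every $\mathbf x\le\boldsymbol\alpha$ has class at most $\delta$") follow by reversing the orders of $L$ and of all the $X_i$. This reversal preserves the class of SUFs, because

$$S_p(\mathbf x)=\bigwedge_{J\subseteq[n]}\Big(\mu([n]\setminus J)\vee\bigvee_{i\in J}\varphi_i(x_i)\Big).$$

To check this standard identity, note that each side is at least a given $\delta>0$ exactly when $\mu(\{i\mid\varphi_i(x_i)\ge\delta\})\ge\delta$.

## 4. Sets of SUFs

### 4.1. Expressive power

Maxima of SUFs express all monotonic aggregation functions [1, Proposition 5]; see also [2]. As in [1], we use one SUF per rule.

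**Proposition 4.** *Every nondecreasing $f:\mathbf X\to L$ with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$ is a maximum of SUFs.*

*Proof.* For $\boldsymbol\alpha\ne\mathbf 0$, let $S^{\boldsymbol\alpha}=\mathbb{SUF}(\{\boldsymbol\alpha\to f(\boldsymbol\alpha)\})$. Proposition 1 gives $S^{\boldsymbol\alpha}(\boldsymbol\alpha)\ge f(\boldsymbol\alpha)$, so it suffices to show that $S^{\boldsymbol\alpha}(\mathbf x)\le f(\mathbf x)$ for $\mathbf x\neq\mathbf 1$. By (1), a nonzero $I$-term of $S^{\boldsymbol\alpha}(\mathbf x)$ requires $I\supseteq A(\boldsymbol\alpha)$, and then $\mathbf x\ge\boldsymbol\alpha$. Either $I\ne[n]$, or $x_i<1$ for some $i\in I$. In both cases the term is at most $f(\boldsymbol\alpha)\le f(\mathbf x)$. □

### 4.2. Minimizing the number of SUFs

The greedy procedure S-I of [1] takes a list of rules and a function $\lambda^+:\mathbf X\to L$, and distributes the rules into blocks. Each rule $r$ in turn joins a largest existing block $P$ such that $\mathbb{SUF}(P\cup\{r\})\le\lambda^+$. If there is none, it opens the new block $\{r\}$. With a suitable input, this procedure is optimal.

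**Proposition 5** ([1, Proposition 6]). *Let $R^-$ be a rule-set, and suppose that some set $\mathbf S$ of SUFs satisfies*

$$f_{R^-}\le\bigvee\mathbf S\le\lambda^+.\tag{3}$$

*Then there is a rule-set $R$ with $f_{R^-}\le f_R\le\lambda^+$, and an ordering of $R$, for which the SUFs of the blocks returned by S-I form a smallest set satisfying (3).*

The assumption that (3) has a solution is implicit in [1], since the conclusion requires it.

A *SUF-cover* of $R$ is a family of rule-sets $P_1,\dots,P_d$ with union $R$ such that $\bigvee_j\mathbb{SUF}(P_j)=f_R$.

**Corollary 6** ([1, Corollary 7]). *If $R$ has a SUF-cover, then for some ordering of $R$, the procedure S-I with $\lambda^+=f_R$ returns a SUF-cover of minimum size.*

Both statements are proved in the Appendix.

## 5. Conclusion

A rule can be read as a lower bound on a classifier, or as a list of lower bounds on the parameters of a SUF. Under the second reading, a set of rules has a least solution, and the translation $\mathbb{SUF}$ computes it. This fact accounts for the round trip between SUFs and rules, for the representability test, and for the optimality of the greedy procedure on a suitable input.

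## Appendix

### 1. Overview of earlier arguments

Propositions 2, 4 and 5, their corollaries and both translations come from [1]. The contribution of this paper lies in the proofs.

For $R=\mathbb{S}\text{-}\mathbb{SET}(S)$, the proof in [1] establishes $S\le f_R$, $S\le\mathbb{SUF}(R)$, $f_R\le S$ and $\mathbb{SUF}(R)\le S$ one after another. We keep only the first of these verifications. For the last one, [1] chooses a focal set $F$ of the reconstructed capacity and separates the cases $F=[n]$ and $F\neq[n]$, then $x_i=1$ and $x_i<1$. It traces each value back to a rule, and from the rule to the original parameters. Here that analysis is replaced by $p_R\le p$, and the two other inequalities of [1] follow from the cycle. Proposition 1 is suggested by [1, Section 4.3], where $p_R$ is computed by raising parameter values rule by rule and the bound $f_R\le\mathbb{SUF}(R^*)$ is noted.

The step $r'\Rightarrow s\Rightarrow r$ in Corollary 3 is the classical argument for the uniqueness of the irredundant normal form of a monotone Boolean function (see [5, Chapter 1]). It also underlies [1, Proposition 1].

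Least local utility functions appear in Couceiro and Waldhauser's description of all factorizations of a SUF [4]. That description starts from the values of the function rather than from rules. It relies on a median decomposition, an induction on $n$ and an embedding of $L$ into a Boolean algebra, none of which is needed here.

Finally, [1] proves Proposition 5 by moving rules between blocks until a stable partition is reached. We use instead an idea from graph coloring, found in Culberson [6]: if the classes of a coloring are listed one after another, the greedy algorithm needs no additional color.

### 2. Proof of Proposition 5 and Corollary 6

Suppose that $S_{p_1},\dots,S_{p_d}\le\lambda^+$, and that each rule of a rule-set $R$ is certified by some $p_j$. List $R$ in $d$ phases, where phase $j$ contains the rules certified by $p_j$ that are not yet listed.

Until phase $j$ ends, a block opened during that phase contains only rules certified by $p_j$. By Proposition 1, it can accept any further rule of the phase. So each phase opens at most one block, and S-I returns at most $d$ blocks.

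Each block $P$ satisfies $\mathbb{SUF}(P)\le\lambda^+$. For singletons this follows from Proposition 1, and for larger blocks from the acceptance test. Proposition 1 also gives $f_P\le\mathbb{SUF}(P)$, since $f_P(\mathbf 0)=0$. Therefore

$$f_R\le\bigvee_P\mathbb{SUF}(P)\le\lambda^+.\tag{4}$$

For Proposition 5, let $\{S_{p_1},\dots,S_{p_d}\}$ be a smallest solution of (3), and take $R=(T_{p_1}\cup\dots\cup T_{p_d})^*$. By Proposition 2, $f_R=\bigvee_jS_{p_j}$, which lies between $f_{R^-}$ and $\lambda^+$. By (4), the output gives a solution of (3) with at most $d$ elements.

For Corollary 6, let $P_1,\dots,P_d$ be a smallest SUF-cover of $R$, and take $p_j=p_{P_j}$ and $\lambda^+=f_R$. As $f_R$ is a maximum of SUFs, $f_R(\mathbf 0)=0$, so $p_j$ certifies $P_j$. By (4), the output is a SUF-cover with at most $d$ blocks. □
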